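# CONVEX MINIMIZATION FORMULAS FOR SPECTRAL RISK WITH RANDOM BATCHES OF SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional Value-at-Risk (CVaR) is the minimum, over one threshold, of the expectation of a convex function of the threshold and one scenario. The known extension to spectral risk measures uses one threshold for every confidence level involved, in general a continuum. We show that finitely many thresholds often suffice if the convex function may depend on a random finite batch of independent scenarios. Suppose that the risk spectrum has $m$ jumps. Suppose also that on each interval between jumps it is either constant, or locally absolutely continuous with a lower semicontinuous derivative bounded below by a positive multiple of a power of $u(1-u)$. We construct an exact, jointly convex formula with $m$ thresholds, whose minimizers are the Values-at-Risk (VaR) at the jumps. The converse also holds: among formulas with an attained minimum and an independent batch size, no other spectrum can be represented with finitely many variables, and none with fewer variables than jumps. If the derivative is strictly positive and of class $C^{1,\gamma}$ on the closure of each nonconstant piece, the batch can have finite mean size and a square-integrable Lipschitz constant. The results are applied to the Gini Shortfall and to the second-order superquantile.

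## 1 Introduction

This paper extends the minimization formula for CVaR and finds the exact range of the extension among spectral risk measures. Uryasev and Rockafellar [22] showed that one function of a threshold has VaR as a minimizer and a multiple of CVaR as its minimal value. Their continuity assumptions were removed in [20]. The formula is useful because it is exact, it has a single auxiliary variable, and it is the expectation of a jointly convex function.

A spectral risk measure [1] is a mixture of CVaRs and the mean. Applying the formula at every level gives the representation of Acerbi and Simonetti [2]; see also [16], the mixed quantile quadrangle in [21], and the recent account in [8]. Unless the mixture is finite, the auxiliary variable is then a whole function. Results on formulas with one scenario per term explain why. Under continuity and translation conditions, the only coherent risk measures with a scalar variable are mixtures of one CVaR and the mean [5], and lower bounds on the number of variables are given in [6]. One can instead compute the empirical risk of a batch of scenarios. This is convex, but biased [10, 12]. Multilevel estimators [10] reduce the bias by subtracting one empirical risk from another, so their sampled terms need not be convex.

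We show that a batch can be used without bias and without loss of convexity:

- for the spectra in Definition 2.2, there is an exact formula with one threshold for each jump, and the optimal thresholds are VaRs (Theorem 3.1);
- these are the only spectra that have a formula in the sense of Definition 2.1, and the number of variables is the least possible (Theorem 3.4);
- slightly more than two derivatives of the spectrum, with a positive first derivative on its nonconstant pieces, give finite sampling cost, and a second derivative is necessary for this (Theorem 3.5).

The formula of [22] is the case of one jump and two constant pieces.

Several ingredients come from earlier work. Cherny and Madan [4] observed that expected averages of order statistics are Beta mixtures of CVaRs. Expansions of a function into positive Bernstein terms are the basis of Bernoulli factories [9, 13], and the doubling argument for Theorem 3.5(a) is that of Nacu and Peres [13]. For spectra without jumps, the existence of a formula is a short consequence of these ideas. Sampling the terms of a series is as in [18], and losses that depend on several observations were studied in [3]. The contributions here are the coupling of batch thresholds to VaR thresholds, which handles jumps and flat pieces, and the converse statements.

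## 2 Approach

Let $f(\mathbf x,\mathbf y)$ be the loss for a decision $\mathbf x\in X\subset\mathbb R^n$ and a random vector $\mathbf y$, whose law may depend on $\mathbf x$. Fix $\mathbf x$, write $Z=f(\mathbf x,\mathbf y)$, and let $q$ be the quantile function of $Z$. For integrable $Z$ and $0<\beta<1$, put
$$F_\beta(\alpha)=(1-\beta)\alpha+\mathbb E(Z-\alpha)^+,\qquad \Phi_\beta(Z)=\int_\beta^1q(u)\,du,$$
$$A_\beta=\{\alpha:\ \mathbb P(Z<\alpha)\le\beta\le\mathbb P(Z\le\alpha)\}.$$
Thus $\Phi_\beta/(1-\beta)$ is $\beta$-CVaR, and the left end of $A_\beta$ is $\beta$-VaR. The formula of [22], in the general form of [20, Theorem 10], states that
$$\min_{\alpha\in\mathbb R}F_\beta(\alpha)=\Phi_\beta(Z),\qquad \operatorname*{argmin}_{\alpha\in\mathbb R}F_\beta(\alpha)=A_\beta. \tag{1}$$

A *spectrum* is a nondecreasing, right-continuous function $\sigma:(0,1)\to[0,\infty)$ with integral one. Its risk measure is $R_\sigma(Z)=\int_0^1\sigma(u)q(u)\,du$. If $R_\sigma(|Z|)<\infty$, then $q$ and $\sigma q$ are integrable, and Fubini's theorem gives
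$$R_\sigma(Z)=\sigma(0+)\,\mathbb EZ+\int_{(0,1)}\Phi_\beta(Z)\,d\sigma(\beta). \tag{2}$$

**Definition 2.1** A *batch formula with $m$ variables* for $R_\sigma$ consists of a nonempty convex set $D\subset\mathbb R^m$, a random integer $N\ge1$ with fixed probabilities $\pi_r=\mathbb P(N=r)$, and jointly convex functions $L_r:D\times\mathbb R^r\to\mathbb R$, given for $\pi_r>0$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, independent of $N$. For every $Z$ with finitely many values, we require that
$$G(\boldsymbol\alpha,Z)=\mathbb E\,L_N(\boldsymbol\alpha,Z_1,\dots,Z_N)$$
converge absolutely for all $\boldsymbol\alpha\in D$, and that $R_\sigma(Z)=\min_{\boldsymbol\alpha\in D}G(\boldsymbol\alpha,Z)$ with the minimum attained.

The definition does not require the variables to be thresholds, or the functions $L_r$ to be monotone, symmetric or homogeneous.

**Definition 2.2** Let $\sigma$ have exactly $m$ jumps, at $\beta_1<\dots<\beta_m$, where $0\le m<\infty$. Put $\beta_0=0$, $\beta_{m+1}=1$ and $\Delta_j=(\beta_j,\beta_{j+1})$. We call $\sigma$ *$m$-regular* if, on each $\Delta_j$, one of the following holds:

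(a) $\sigma$ is constant;

(b) $\sigma$ is locally absolutely continuous, and $\sigma'$ has a lower semicontinuous version, possibly taking the value $+\infty$, with $\sigma'(u)\ge c\,[u(1-u)]^k$ on $\Delta_j$ for some $c>0$ and some integer $k\ge0$.

For instance, (b) holds if $\sigma'$ is continuous and bounded away from zero on $\Delta_j$.

The building block of our formula is the minimization (1), carried out on a batch $\mathbf z\in\mathbb R^r$ with a constrained threshold. For $1\le i\le r-1$ and $a\le a'$, where $a=-\infty$ and $a'=+\infty$ are allowed, let
$$M_{r,i}(\mathbf z;a,a')=\min_{a\le\theta\le a'}\Big\{\Big(1-\frac ir\Big)\theta+\frac1r\sum_{l=1}^r(z_l-\theta)^+\Big\}. \tag{3}$$
As a partial minimum of a convex function over a convex set, $M_{r,i}$ is jointly convex in $\mathbf z$ and the finite bounds. It is also nondecreasing in $\mathbf z$.

Let $b_{r,i}$ be the Beta$(i,r-i)$ density, which is proportional to $u^{i-1}(1-u)^{r-i-1}$. A *Beta series* is a sum $\sum_{r,i}c_{r,i}b_{r,i}$ with nonnegative coefficients. Let $\sigma$ be $m$-regular, with jump sizes $\nu_1,\dots,\nu_m$. We will prove that there are Beta series
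$$g_j=\sum_{r,i}c_{j,r,i}\,b_{r,i},\qquad g_j=\sigma'\ \text{ on }\Delta_j,\qquad j=0,\dots,m, \tag{4}$$
whose integrals outside $\Delta_j$ are so small that
$$\kappa_j\ \stackrel{\rm def}{=}\ \nu_j-\int_0^{\beta_j}g_j(\beta)\,d\beta-\int_{\beta_j}^1g_{j-1}(\beta)\,d\beta\ >\ 0,\qquad j=1,\dots,m. \tag{5}$$
Put
$$\lambda_j=\int_{\beta_j}^1(\beta-\beta_j)g_{j-1}(\beta)\,d\beta-\int_0^{\beta_j}(\beta_j-\beta)g_j(\beta)\,d\beta .$$
Take $D=\{\alpha_1\le\dots\le\alpha_m\}$, with $\alpha_0=-\infty$ and $\alpha_{m+1}=+\infty$. Choose any law of $N$ such that $\pi_r>0$ whenever some $c_{j,r,i}>0$, and define
$$\begin{aligned}L_r(\boldsymbol\alpha,\mathbf z)={}&\sigma(0+)z_1+\sum_{j=1}^m\Big\{\kappa_j\big[(1-\beta_j)\alpha_j+(z_1-\alpha_j)^+\big]+\lambda_j\alpha_j\Big\}\\&+\frac1{\pi_r}\sum_{j=0}^m\sum_{i=1}^{r-1}c_{j,r,i}\,M_{r,i}(\mathbf z;\alpha_j,\alpha_{j+1}).\end{aligned} \tag{6}$$

The thresholds $\alpha_j$ are chosen before sampling. Each threshold $\theta$ is chosen after the batch is seen, between two neighboring $\alpha_j$. At the optimum, this constraint transfers the mass of $g_j$ outside $\Delta_j$ to the ends of $\Delta_j$, where the jumps absorb it.

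We will show that (6) is a batch formula for $R_\sigma$. Hence, if $R_\sigma(|f(\mathbf x,\mathbf y)|)<\infty$ on $X$,
$$\inf_{\mathbf x\in X}R_\sigma(f(\mathbf x,\mathbf y))=\inf_{\mathbf x\in X,\ \boldsymbol\alpha\in D}\mathbb E\,L_N\big(\boldsymbol\alpha,f(\mathbf x,\mathbf y_1),\dots,f(\mathbf x,\mathbf y_N)\big). \tag{7}$$
If the law of $\mathbf y$ does not depend on $\mathbf x$, and $X$ and $f(\cdot,\mathbf y)$ are convex, then every sampled term in (7) is convex in $(\mathbf x,\boldsymbol\alpha)$. If, in addition, $f$ is linear in $\mathbf x$ and $X$ is polyhedral, then (3) turns any finite sample of batches into a linear program.

## 3 Key Formal Results

We first establish the formula, then its converse, and then its sampling cost.

**Theorem 3.1** *Let $\sigma$ be $m$-regular. Then Beta series satisfying (4) and (5) exist. For any such series, the functions (6) are jointly convex and nondecreasing in $\mathbf z$. For every $Z$ with $R_\sigma(|Z|)<\infty$, the expectation $G$ converges absolutely, and*
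$$\min_{\boldsymbol\alpha\in D}G(\boldsymbol\alpha,Z)=R_\sigma(Z),\qquad \operatorname*{argmin}_{\boldsymbol\alpha\in D}G(\boldsymbol\alpha,Z)=A_{\beta_1}\times\dots\times A_{\beta_m}. \tag{8}$$

The proof uses two lemmas. The unconstrained case of the first is the identity of Cherny and Madan [4].

**Lemma 3.2** *Let $Z$ be integrable, and put $H_\beta(a,a')=\min_{a\le\theta\le a'}F_\beta(\theta)$. Then*
$$\mathbb E\,M_{r,i}(Z_1,\dots,Z_r;a,a')=\int_0^1H_\beta(a,a')\,b_{r,i}(\beta)\,d\beta .$$

**Proof of Lemma 3.2.** Let $\bar z$ be the point of $[a,a']$ nearest to $z$. For $\theta\in[a,a']$,
$$(z-\theta)^+=(\bar z-\theta)^++(z-a')^+ .$$
All quantiles of a variable with values in $[a,a']$ lie in that interval. Applying (1) to $\bar Z$ and to the empirical law of $\bar{\mathbf z}$, we obtain
$$H_\beta(a,a')=\Phi_\beta(\bar Z)+\mathbb E(Z-a')^+,\qquad M_{r,i}=\frac1r\sum_{l>i}\bar z_{(l)}+\frac1r\sum_{l=1}^r(z_l-a')^+, \tag{9}$$
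where $\bar z_{(1)}\le\dots\le\bar z_{(r)}$.

Write $\bar Z_l=\bar q(U_l)$, where $\bar q$ is the quantile function of $\bar Z$ and the $U_l$ are independent and uniform on $(0,1)$. Let $B$ be the $i$-th smallest of $U_2,\dots,U_r$. It has density $b_{r,i}$ and is independent of $U_1$. By symmetry,
$$\mathbb E\,\frac1r\sum_{l>i}\bar Z_{(l)}=\mathbb E\big[\bar q(U_1)\mathbf 1\{U_1>B\}\big]=\int_0^1\Phi_\beta(\bar Z)\,b_{r,i}(\beta)\,d\beta .$$
Together with (9), this proves the lemma. ◇

**Lemma 3.3** *Let $\Delta\subset(0,1)$ be an open interval. A Beta series is either identically zero, or it is lower semicontinuous and at least $c[u(1-u)]^k$ for some $c>0$ and integer $k\ge0$. Conversely, let $\varphi:\Delta\to[0,\infty]$ be lower semicontinuous with such a lower bound. Then, for every $\eta>0$, there is a Beta series that equals $\varphi$ on $\Delta$ and has integral at most $\eta$ outside $\Delta$.*

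**Proof of Lemma 3.3.** A series of nonnegative continuous functions is lower semicontinuous and dominates each of its terms. This gives the first assertion.

For the second, we may assume $\eta\le c$. Put $\xi=\varphi/[u(1-u)]^k$ on $\Delta$, and $\xi=\eta$ on $[0,1]\setminus\Delta$. Then $\xi$ is lower semicontinuous on $[0,1]$ and $\xi\ge\eta$. The continuous functions
$$\xi_l(u)=\inf_{v\in[0,1]}\{\xi(v)+l|u-v|\}-\eta2^{-l},\qquad l\ge1,$$
are positive and increase strictly to $\xi$. By Weierstrass's theorem, there are polynomials $Q_l$ with $\xi_l<Q_l<\xi_{l+1}$. Then
$$\xi=Q_1+\sum_{l\ge1}(Q_{l+1}-Q_l),$$
and each term is strictly positive on $[0,1]$.

By Bernstein's theorem (see [17]), a polynomial that is strictly positive on $[0,1]$ is a nonnegative combination of $u^t(1-u)^{d-t}$, $0\le t\le d$, for every sufficiently large $d$. Choose increasing degrees for the successive terms. Then $[u(1-u)]^k\xi$ is a Beta series. It equals $\varphi$ on $\Delta$ and is at most $\eta$ elsewhere. ◇

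**Proof of Theorem 3.1.** Take $g_j=0$ on constant pieces, and apply Lemma 3.3 with $\eta<\frac12\min_j\nu_j$ on the others (any $\eta$ will do if $m=0$). This gives (4) and (5). Convexity and monotonicity follow from (3) and $\kappa_j>0$.

We check absolute convergence, writing $\|\cdot\|$ for the maximum norm. For $j<m$, the function $g_j$ is integrable, because $\sigma$ is bounded on $(0,\beta_m]$. By (9), the corresponding $\mathbb E|M_{r,i}|$ and $|H_\beta|$ are at most $2\mathbb E|Z|+2\|\boldsymbol\alpha\|$. For $j=m$, the upper bound on $\theta$ is absent. Then (9) and Lemma 3.2 give
$$|H_\beta|\le\Phi_\beta(|Z|)+(1-\beta)\|\boldsymbol\alpha\|,\qquad \mathbb E|M_{r,i}|\le\int_0^1\big[\Phi_\beta(|Z|)+(1-\beta)\|\boldsymbol\alpha\|\big]b_{r,i}(\beta)\,d\beta .$$
The expression in brackets is integrable against $g_m$, by (2) applied to $|Z|+\|\boldsymbol\alpha\|$ and by (5). We may therefore sum Lemma 3.2 term by term:
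$$G=\sigma(0+)\mathbb EZ+\sum_{j=1}^m\big\{\kappa_jF_{\beta_j}(\alpha_j)+\lambda_j\alpha_j\big\}+\sum_{j=0}^m\int_0^1g_j(\beta)H_\beta(\alpha_j,\alpha_{j+1})\,d\beta. \tag{10}$$

Next, (1) and the identity $F_\beta(\theta)=F_{\beta_j}(\theta)+(\beta_j-\beta)\theta$ give three inequalities:
$$H_\beta(\alpha_j,\alpha_{j+1})\ge\Phi_\beta,\qquad\beta\in\Delta_j, \tag{11}$$
$$H_\beta(\alpha_j,\alpha_{j+1})-(\beta_j-\beta)\alpha_j=\min_{\alpha_j\le\theta\le\alpha_{j+1}}\big\{F_{\beta_j}(\theta)+(\beta_j-\beta)(\theta-\alpha_j)\big\}\ge\Phi_{\beta_j},\qquad\beta<\beta_j, \tag{12}$$
$$H_\beta(\alpha_{j-1},\alpha_j)+(\beta-\beta_j)\alpha_j=\min_{\alpha_{j-1}\le\theta\le\alpha_j}\big\{F_{\beta_j}(\theta)+(\beta-\beta_j)(\alpha_j-\theta)\big\}\ge\Phi_{\beta_j},\qquad\beta>\beta_j. \tag{13}$$
Integrate (11) and (12) against $g_j$, and (13) against $g_{j-1}$, over the indicated ranges. The terms linear in $\alpha_j$ add up to $\lambda_j\alpha_j$. Using (10), (5) and (2), we obtain
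$$G(\boldsymbol\alpha,Z)\ \ge\ R_\sigma(Z)+\sum_{j=1}^m\kappa_j\big[F_{\beta_j}(\alpha_j)-\Phi_{\beta_j}\big]. \tag{14}$$
By (1), it follows that $G\ge R_\sigma$, and that equality forces $\alpha_j\in A_{\beta_j}$ for all $j$.

Conversely, let $\alpha_j\in A_{\beta_j}$ for all $j$. Quantiles at different levels are ordered. Hence $\boldsymbol\alpha\in D$, and $A_\beta\subset[\alpha_j,\alpha_{j+1}]$ for $\beta\in\Delta_j$, so (11) is an equality. The choice $\theta=\alpha_j$ gives equality in (12) and (13). Thus (14) is an equality and its last sum vanishes. This proves (8). ◇

**Theorem 3.4** *If $R_\sigma$ has a batch formula with $m$ variables, then $\sigma$ is $m'$-regular for some $m'\le m$.*

*If also $N\le\bar r$ almost surely, then on each $\Delta_j$ the spectrum equals a polynomial $\sigma_j$ of degree at most $\bar r-1$, and $\sigma_0\le\sigma_1\le\dots\le\sigma_{m'}$ on all of $[0,1]$.*

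Theorems 3.1 and 3.4 together give a complete classification. A spectral risk measure has a batch formula if and only if its spectrum is $m$-regular for some $m$, and the least number of variables is then $m$. For $\bar r=1$, only step spectra remain, that is, finite mixtures of CVaRs and the mean. Thus batches are necessary for every nonconstant piece allowed in Theorem 3.1.

**Proof of Theorem 3.4.** Let $U$ be uniform on $(0,1)$. For $0<v<1$, put
$$Y_v=\mathbf 1\{U>v\},\qquad h(v)=R_\sigma(Y_v)=\int_v^1\sigma(u)\,du ,$$
and choose a minimizer $\mathbf a_v\in D$ of $G(\cdot,Y_v)$. Only indices $r$ with $\pi_r>0$ are considered below. For $I\subset[r]=\{1,\dots,r\}$ with indicator vector $\mathbf 1_I$, define
$$\psi_v^r(I)=L_r(\mathbf a_v,\mathbf 1_I),\qquad p_v^r(w)=\sum_{I\subset[r]}\psi_v^r(I)(1-w)^{|I|}w^{r-|I|},\qquad P_v=\sum_r\pi_rp_v^r .$$
Then $P_v(w)=G(\mathbf a_v,Y_w)$ is finite for $0<w<1$, and
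$$P_v\ge h\ \text{ on }(0,1),\qquad P_v(v)=h(v). \tag{15}$$

*Step 1. The functions $L_r$ are affine along chains.* Take $v_1<\dots<v_t$ and weights $\mu_j\ge0$ with sum one. The loss $Z=\sum_j\mu_jY_{v_j}$ is a nondecreasing function of $U$, so $R_\sigma(Z)=\sum_j\mu_jh(v_j)$. By convexity,
$$R_\sigma(Z)\le G\Big(\sum_j\mu_j\mathbf a_{v_j},Z\Big)\le\sum_j\mu_jG(\mathbf a_{v_j},Y_{v_j})=R_\sigma(Z).$$
Construct all the copies from one independent uniform sequence $U_1,U_2,\dots$. The second inequality is then the expectation of a pointwise convexity inequality, which must be an equality almost surely. The sets $I_j=\{l\le r:U_l>v_j\}$ form any prescribed chain with positive probability. Therefore
$$L_r\Big(\sum_j\mu_j\mathbf a_{v_j},\sum_j\mu_j\mathbf 1_{I_j}\Big)=\sum_j\mu_j\psi^r_{v_j}(I_j)\qquad\text{whenever }[r]\supset I_1\supset\dots\supset I_t. \tag{16}$$

We now use the uncrossing argument of Lovász [11]. Let $v<v'$, and let $I,I'\subset[r]$ be arbitrary. The points $(\mathbf a_v,\mathbf 1_I)$ and $(\mathbf a_{v'},\mathbf 1_{I'})$ have the same midpoint as $(\mathbf a_v,\mathbf 1_{I\cup I'})$ and $(\mathbf a_{v'},\mathbf 1_{I\cap I'})$. Apply convexity to the first pair and (16) to the second. This gives
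$$\psi_v^r(I\cup I')+\psi_{v'}^r(I\cap I')\le\psi_v^r(I)+\psi_{v'}^r(I'). \tag{17}$$

*Step 2. There are at most $m$ exceptional levels.* Write $v\sim v'$ if, for every $r$, the set function $\psi_{v'}^r-\psi_v^r$ is constant. This is an equivalence relation. If $v\sim v'$, then $P_{v'}-P_v$ is constant. By (15), this constant is nonnegative at $v$ and nonpositive at $v'$. Hence
$$v\sim v'\quad\Longrightarrow\quad P_v=P_{v'}. \tag{18}$$

Take any $v_1<v_1'<\dots<v_{m+1}<v_{m+1}'$. We claim that $v_j\sim v_j'$ for some $j$. Since $D\subset\mathbb R^m$, there are numbers $t_j$, not all zero, with
$$\sum_{j=1}^{m+1}t_j(\mathbf a_{v_j'}-\mathbf a_{v_j})=0 .$$
Let $I_1\supset\dots\supset I_{m+1}$. In (16), give both $v_j$ and $v_j'$ the set $I_j$, and give them the weights $\frac1{2m+2}-\varepsilon t_j$ and $\frac1{2m+2}+\varepsilon t_j$, where $|\varepsilon|$ is small. The argument of $L_r$ does not depend on $\varepsilon$. Consequently,
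$$\sum_{j=1}^{m+1}t_j\big[\psi^r_{v_j'}(I_j)-\psi^r_{v_j}(I_j)\big]=0 .$$
Fix $j$ with $t_j\ne0$. Take the sets before $I_j$ equal to $[r]$ and those after it empty, and let $I_j$ vary. The $j$-th bracket is then independent of $I_j$, for every $r$. This proves the claim.

Call a level *exceptional* if each of its neighborhoods contains two inequivalent points. By the claim, there are at most $m$ exceptional levels. On each interval of their complement, the equivalence class is locally constant, and hence constant. By (15) and (18), $h=P_v$ on such an interval, for any $v$ in it.

*Step 3. Between exceptional levels, $\sigma'$ is a Beta series.* Take $v<v'$ in one of these intervals. Since $\psi^r_{v'}-\psi_v^r$ is constant, (17) says that $\psi=\psi_v^r$ is submodular. Differentiating $p_v^r$ twice gives
$$-(p_v^r)''(w)=\sum_{l\ne l'}\ \sum_{I\subset[r]\setminus\{l,l'\}}\big[\psi(I\cup\{l\})+\psi(I\cup\{l'\})-\psi(I)-\psi(I\cup\{l,l'\})\big](1-w)^{|I|}w^{r-2-|I|}.$$
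All the brackets are nonnegative. Hence
$$g_v=-\sum_r\pi_r(p_v^r)'' \tag{19}$$
is a Beta series.

On a compact subinterval of $(0,1)$, each $p_v^r$ equals its chord plus the integral of $-(p_v^r)''$ against the nonnegative Green function of that subinterval. Sum these identities, using monotone convergence and the finiteness of $P_v$. It follows that $g_v$ is locally integrable on $(0,1)$, that $P_v$ has a locally absolutely continuous derivative there, and that $P_v''=-g_v$ almost everywhere. On the interval containing $v$, we therefore have $\sigma=-P_v'$, and $\sigma'=g_v$ almost everywhere.

*Step 4. A change of class produces a jump.* Let $\beta$ be exceptional, and take $v<\beta<v'$ in the two adjacent intervals. If $v\sim v'$, then $h=P_v$ on both intervals and, by continuity, at $\beta$. In this case we discard $\beta$ and join the intervals.

Suppose that $v\not\sim v'$, and put $e^r=\psi^r_{v'}-\psi_v^r$. For $I\subset I'$, inequality (17) gives $e^r(I)\le e^r(I')$. Thus
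$$(p_{v'}^r-p_v^r)'(w)=-\sum_{l=1}^r\ \sum_{I\subset[r]\setminus\{l\}}\big[e^r(I\cup\{l\})-e^r(I)\big](1-w)^{|I|}w^{r-1-|I|}\le0. \tag{20}$$
For at least one $r$, the function $e^r$ is not constant, and then (20) is strict throughout $(0,1)$. The other terms of $P_{v'}-P_v$ sum to a nonincreasing function. Hence
$$\sigma(\beta+)-\sigma(\beta-)=-(P_{v'}-P_v)'(\beta)>0 .$$

The exceptional levels that remain are therefore exactly the jumps of $\sigma$. There are at most $m$ of them. Between them, $\sigma$ is locally absolutely continuous and $\sigma'$ is the restriction of a Beta series. By Lemma 3.3, $\sigma$ is $m'$-regular with $m'\le m$.

If $N\le\bar r$, then each $P_v$ is a polynomial of degree at most $\bar r$. Put $\sigma_j=-P_v'$ for a nonexceptional $v\in\Delta_j$. These polynomials are ordered on $[0,1]$ by (20). ◇

A small mean batch size alone has little meaning, since the factors $1/\pi_r$ in (6) may be large. Let $\Lambda_r$ be the Lipschitz constant of $L_r$ in the maximum norm. We say that a batch formula has *finite cost* if
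$$\mathbb EN<\infty\qquad\text{and}\qquad\mathbb E\Lambda_N^2<\infty .$$

**Theorem 3.5** *(a) Let $\sigma$ be $m$-regular and let $0<\gamma\le1$. Suppose that on each nonconstant piece, $\sigma'$ extends to a strictly positive $C^{1,\gamma}$ function on the closed interval. Then (6) can be chosen to have finite cost.*

*(b) If $R_\sigma$ has any batch formula of finite cost, then $\sigma'$ is locally absolutely continuous between the jumps of $\sigma$.*

For every Hölder exponent below one, there are positive Hölder functions that are nowhere differentiable. So the critical exponent for $\sigma'$ is exactly one.

**Proof of Theorem 3.5.** (a) Put $s=1+\gamma$. Extend $\sigma'$ from a nonconstant piece to a strictly positive function $g\in C^{1,\gamma}[0,1]$ whose integral outside the piece is small enough for (5). To do so, continue $\sigma'$ linearly for a short distance, and pass to a small positive constant with a smooth cutoff. For some $K$,
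$$|g(v)-g(u)-g'(u)(v-u)|\le K|v-u|^s .$$
Put $C=K/(1-2^{-s/2})$ and
$$Q_d(u)=\sum_{t=0}^d\big[g(t/d)-Cd^{-s/2}\big]\binom dtu^t(1-u)^{d-t}.$$
Then $Q_d\to g$ uniformly, and the brackets are nonnegative once $d\ge d_0$, for some $d_0$.

Multiply $Q_d$ by $(u+(1-u))^d$. The $t$-th Bernstein coefficient of $Q_{2d}-Q_d$ in degree $2d$ is seen to be
$$g\big(t/(2d)\big)-\mathbb E\,g(T/d)+Kd^{-s/2},\qquad \mathbb P(T=l)=\binom dl\binom d{t-l}\Big/\binom{2d}t .$$
The variable $T/d$ has mean $t/(2d)$ and variance at most $1/d$. Since $s\le2$, the first two terms differ by at most $Kd^{-s/2}$. So the coefficient lies in $[0,2Kd^{-s/2}]$.

Use the same $d_0$ for all pieces, and let $d_l=2^ld_0$. Then $g=Q_{d_0}+\sum_l(Q_{d_{l+1}}-Q_{d_l})$ is a Beta series that uses only the batch sizes $r_l=d_l+2$, and
$$\sum_{j,i}c_{j,r_l,i}=O(2^{-ls/2}).$$
Choose $\pi_{r_l}$ proportional to $2^{-l(1+s)/2}$. By (9), each $M_{r,i}$ is $3$-Lipschitz in the maximum norm. Hence (6) gives $\Lambda_{r_l}=O(2^{l/2})$. Both $\mathbb EN$ and $\mathbb E\Lambda_N^2$ are then bounded by a multiple of $\sum_l2^{-l(s-1)/2}<\infty$.

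(b) We use the notation in the proof of Theorem 3.4, and put $\omega(w)=w(1-w)$. Fix a nonexceptional $v$. The values of $\psi_v^r$, and therefore those of $p=p_v^r$, differ by at most $\Lambda_r$. Integration by parts gives
$$\int_0^1\omega\,(-p'')=2\int_0^1p-p(0)-p(1)\le2\Lambda_r. \tag{21}$$

We have $\omega b_{r,i}'=[i-1-(r-2)w]\,b_{r,i}$. The function $\omega b_{r,i}$ is proportional to the density of a Beta$(i+1,r-i+1)$ variable $W$. This variable has mean $(i+1)/(r+2)$ and variance at most $1/(4(r+3))$. Therefore
$$\frac{\int\omega^2|b_{r,i}'|}{\int\omega b_{r,i}}=\mathbb E\,|i-1-(r-2)W|\le\frac{|4i-2r|}{r+2}+\frac{\sqrt r}2\le3\sqrt r .$$
Since $-p''$ is a nonnegative combination of the $b_{r,i}$, this estimate and (21) give $\int\omega^2|p'''|\le6\sqrt r\,\Lambda_r$. By the Cauchy–Schwarz inequality,
$$\sum_r\pi_r\int_0^1\omega^2\,|(p_v^r)'''|\le6\,(\mathbb EN)^{1/2}(\mathbb E\Lambda_N^2)^{1/2}<\infty .$$
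The series (19) is finite almost everywhere, and its derivatives are summable in $L^1$ on compact subintervals of $(0,1)$. Its sum is thus locally absolutely continuous. This sum is $\sigma'$ on the piece containing $v$. ◇

## 4 Application Examples

### 4.1 The Gini Shortfall

The Gini Shortfall [7] adds to $\beta$-CVaR a multiple $\tau$ of the Gini mean difference of the tail. For $0<\tau\le\frac12$, its spectrum is zero below $\beta$, and
$$\sigma(u)=\nu+c\,(u-\beta)\quad(u\ge\beta),\qquad\nu=\frac{1-2\tau}{1-\beta},\qquad c=\frac{4\tau}{(1-\beta)^2}.$$
The representation of [2] uses a threshold for every level in $(\beta,1)$.

**Proposition 4.1** *Let $\tau_0=(1-\beta)/(2+2\beta)$.*

*(a) For $0<\tau<\frac12$, the Gini Shortfall has a batch formula of finite cost with one variable, whose minimizers form $A_\beta$.*

*(b) For $0<\tau<\frac12$, a formula with bounded batch size exists if and only if $\tau\le\tau_0$. In that case,*
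$$R_\sigma(Z)=\min_{\alpha\in\mathbb R}\Big\{(\nu-c\beta)F_\beta(\alpha)+\frac c2\big[\mathbb E\max(Z_1,Z_2,\alpha)-\beta^2\alpha\big]\Big\}. \tag{22}$$

*(c) For $\tau=\frac12$, there is no batch formula with any finite number of variables.*

**Proof.** For $\tau<\frac12$, the spectrum has one jump, and its slope on the tail is a positive constant. Theorems 3.1 and 3.5 give (a).

The condition $\tau\le\tau_0$ is equivalent to $\nu\ge c\beta$. Take $g_0=0$ and $g_1=c\,b_{2,1}$, where $b_{2,1}\equiv1$. Then
$$\kappa_1=\nu-c\beta,\qquad\lambda_1=-c\beta^2/2,\qquad M_{2,1}(\mathbf z;\alpha,\infty)=\tfrac12\max(z_1,z_2,\alpha).$$
The proof of the value in (8) needs only $\kappa_1\ge0$, so (22) follows. Conversely, if $N$ is bounded, Theorem 3.4 requires $0\le\nu+c(u-\beta)$ on $[0,1]$. At $u=0$ this reads $\nu\ge c\beta$. This proves (b).

For $\tau=\frac12$, the spectrum has no jump, is not constant, and vanishes on an interval. It is not $0$-regular, and Theorem 3.4 gives (c). ◇

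For $\beta=0.95$, we have $\tau_0=1/78$. For every loading between $1/78$ and $1/2$, one threshold suffices, but the batch size must be unbounded, although its mean can be finite.

### 4.2 Unbounded Spectra

The second-order superquantile [19] is the average of $u$-CVaR over $\beta<u<1$. Its spectrum vanishes below $\beta$, and above $\beta$ it equals
$$\frac1{1-\beta}\log\frac{1-\beta}{1-u}.$$
It is continuous and has a flat piece, so Theorem 3.4 rules out a batch formula. Now mix this risk measure with $\beta$-CVaR, giving the latter any weight in $(0,1)$. The mixture has one jump, and its slope on the tail is continuous and bounded away from zero. By Theorem 3.1, it has a formula with one threshold.

The Wang transform [23] with parameter $\tau>0$ has spectrum $\sigma(u)=\exp(\tau z-\tau^2/2)$, where $z$ is the standard normal $u$-quantile. Here
$$\sigma'(u)=\tau\sqrt{2\pi}\,\exp\big((z+\tau)^2/2-\tau^2\big)$$
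is continuous and bounded away from zero. So this spectrum is $0$-regular, and its formula has no auxiliary variable. Theorem 3.5(a) does not apply to these unbounded spectra, and we make no claim about their cost.

## 5 Concluding Remarks

For regular spectra, one convex stochastic program calculates the spectral risk exactly, together with the VaR at each jump. Jumps require auxiliary variables, one each, while the regular continuous part of the spectrum can be handled by sampling. Within Definition 2.1, neither the class of spectra nor the number of variables can be improved.

Several questions remain open. The converse assumes an attained minimum and a batch size that is independent of the losses and of the auxiliary variables. We have not classified nonspectral risk measures. The cost in Theorem 3.5(a) depends on the spectrum and has not been optimized, and the formulas have not been tested numerically.
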